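# One Volatility, Too Few: What the bootstrap diagnostic for non-Gaussian SVARs tests when the shocks are dependent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Junare (2026) assesses identification in a non-Gaussian SVAR by testing the normality of bootstrap replications of a Normal-inverse Gaussian (NIG) likelihood estimator. The shocks are taken to be independent and NIG. We ask what the diagnostic tests when they are neither. For conditionally Gaussian shocks with unrestricted cross-dependence of the volatilities, and under regularity conditions, it tests that no two volatilities are proportional. If this holds, the misspecified estimator is consistent up to scale and its bootstrap distribution is asymptotically normal. If it fails, the diagnostic rejects with probability tending to one, even when no shock is Gaussian. The element-wise diagnostic localizes the failure if and only if the offending shocks are Gaussian. Otherwise the identified columns remain asymptotically normal, but their bootstrap limit is that normal law convolved with a random bounded one. Percentile intervals for these columns nevertheless keep at least their nominal coverage.

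## 1. Introduction

What has been learned when the bootstrap replications of an impact matrix look normal? In a structural vector autoregression (SVAR) with independent shocks, the impact matrix is identified if at most one shock is Gaussian (Lanne et al., 2017; Gouriéroux et al., 2017). Building on Cavaliere et al. (2025), Junare (2026) checks this condition with a normality test on replications of the non-Gaussian maximum likelihood (NGML) estimator, using NIG densities. Applied column by column, the test is also meant to show which shocks are affected.

The procedure maintains independence, which a common volatility factor would violate (Montiel Olea et al., 2022). Junare's own application suggests such a factor: removing the year 2020 lowers the excess kurtosis of two estimated shocks from 26.48 and 10.65 to 1.86 and 3.76. With dependent shocks the likelihood is misspecified, and the replications might be normal around the wrong matrix.

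We leave the estimator and the bootstrap unchanged, and let the shocks be Gaussian given volatilities with an unknown joint law. Call two shocks *tied* if their volatilities are proportional. Independent shocks are tied only if both are Gaussian. We obtain three results.

*First*, the misspecified likelihood has no false global maximum. NGML estimates the column of every untied shock consistently, up to scale, assuming only finite variances.

*Second*, the diagnostic is a test for ties. It has nominal size when there is none, and is consistent when there is one. This includes a proof for two or more Gaussian shocks, where Junare (2026) maintains the limiting distribution rather than deriving it.

*Third*, localization works exactly when all ties are Gaussian. A non-Gaussian tie makes the bootstrap inconsistent for *every identified column*, although those columns are still estimated with normal limits. Their percentile intervals remain valid, so rejection for such a column is a false alarm.

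Non-proportionality is the familiar condition for identification through heteroskedasticity (Sentana and Fiorentini, 2001; Milunovich, 2026), and we do not claim it as an identification result. Our results concern an estimator and a test that contain no volatility model. The pseudo-likelihood theory of Gouriéroux et al. (2017) and Fiorentini and Sentana (2023) assumes independence, as does the partial identification theory of Maxand (2020). Kawanabe and Müller (2005) show that the estimating equations of independent component analysis remain unbiased under variance dependence. This makes the truth a root, but not necessarily the global maximizer. Lanne et al. (2023) and Mesters and Zwiernik (2024) relax independence by using higher moments instead of a likelihood.

Our first result combines two known devices. One is the concavity argument that Eskenazis and Gavalakis (2023) apply to the entropy of independent Gaussian mixtures; see also Palmer et al. (2010). The other is the passage from a superadditive contrast to separation through Hadamard's inequality (Pham, 2001). Our third result is an instance of valid inference under a random bootstrap limit, a possibility studied by Cavaliere and Georgiev (2020). We know of no earlier counterpart for SVARs.

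Section 2 studies the estimator and its bootstrap, and Section 3 the diagnostic. Section 4 gives an example and Section 5 concludes. Appendix A contains the regularity conditions and Appendix B the proofs.

## 2. Identification with dependent volatilities

Consider the $n$-variable model
$$y_t=\Pi Y_{t-1}+u_t,\qquad u_t=B_0\varepsilon_t,\qquad Y_{t-1}=(y_{t-1}',\dots,y_{t-p}')'.$$

**Assumption 2.1.** The VAR is stable, $y_t$ is its stationary solution, and $B_0$ is nonsingular.

**Assumption 2.2.** $\varepsilon_{i,t}=V_{i,t}^{1/2}z_{i,t}$, where $(V_t,z_t)$ is strictly stationary and ergodic, $V_{i,t}>0$ and $\mathbb EV_{i,t}=1$. The vector $z_t$ is $\mathcal N(0,I_n)$ and independent of $\{V_s:s\le t\}\cup\{z_s:s<t\}$.

This covers stochastic volatility, Markov switching and finite-variance GARCH with spillovers. It also covers independent symmetric NIG shocks. We omit $t$ when only one date is involved.

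Given the normalization, shocks $i$ and $j$ are tied if $V_i=V_j$ almost surely. Ties partition the shocks into *classes*, and the Gaussian shocks, which have $V_i=1$, form one class. A shock is *untied* if it is alone in its class. If two independent shocks share the volatility $V$, their characteristic functions give $\mathbb Ee^{-V}=(\mathbb Ee^{-V/2})^2$, so both are Gaussian.

Let $\mathcal O$ be the group of orthogonal matrices that are block diagonal with respect to the classes. For $Q\in\mathcal O$, the pair $(B_0Q,Q'\varepsilon_t)$ satisfies the same assumptions and generates the same data. No estimator can therefore do better than locate the set $B_0\mathcal O$.

### 2.1. NGML estimation

Let $f_\tau$ be the symmetric NIG density with unit variance and excess kurtosis $3\tau$, so that $f_0$ is standard normal. Put $\rho_\tau=-\log f_\tau$. As in Junare (2026), the kurtosis is bounded: $\tau\in[0,\bar\tau]$. With least squares residuals $\hat u_t$, the estimator $(\hat B_T,\hat\tau_T)$ is any measurable global maximizer of
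$$\mathcal L_T(B,\tau)=-\log|\det B|-\frac1T\sum_{t=1}^T\sum_{j=1}^n\rho_{\tau_j}\big((B^{-1}\hat u_t)_j\big).$$
Let $\mathcal L$ be the population criterion, with $u_t$ in place of $\hat u_t$.

For a nonzero random variable $X$ with finite variance, define
$$H(X)=\min_{\sigma>0,\ 0\le\tau\le\bar\tau}\{\log\sigma+\mathbb E\rho_\tau(X/\sigma)\},\qquad N(X)=e^{2H(X)}.\tag{2.1}$$
We call a minimizer a *best fit* to $X$. The quantity $N$ is an NIG analog of entropy power, and $N(cX)=c^2N(X)$. It obeys an entropy power inequality that does not need independence.

**Lemma 2.1.** *Under Assumption 2.2, for every $w\ne0$,*
$$N(w'\varepsilon)\ge\sum_iw_i^2N(\varepsilon_i),$$
*with equality if and only if $w$ is supported on one class.*

*Proof.* See Appendix B.1.

### 2.2. Consistency and curvature

**Proposition 2.1.** *Let Assumptions 2.1–2.2 hold.*

*(i) Up to the order of the shocks, $(B,\tau)$ maximizes $\mathcal L$ if and only if $B=B_0Q\operatorname{diag}(\sigma)$, where $Q\in\mathcal O$ and each $(\sigma_i,\tau_i)$ is a best fit to $\varepsilon_i$.*

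*(ii) The distance from $(\hat B_T,\hat\tau_T)$ to this set tends to zero in probability.*

*Proof.* See Appendix B.2.

Misspecification thus affects only the scale of the columns. Rescaling the estimated shocks to unit sample variance removes that effect.

Fix best fits $(\sigma_i^\circ,\tau_i^\circ)$, and write $x_i=\varepsilon_i/\sigma_i^\circ$ and $\rho_i=\rho_{\tau_i^\circ}$. The curvature of $-\mathcal L$ in the two directions that mix shocks $i\neq j$ is
$$\begin{pmatrix}a_{ij}&1\\1&a_{ji}\end{pmatrix},\qquad a_{ij}=\mathbb E[\rho_i''(x_i)x_j^2].\tag{2.2}$$

**Proposition 2.2.** *Under Assumption 2.2, $a_{ij}>0$ and $a_{ij}a_{ji}\ge1$, with equality if and only if $i$ and $j$ are tied.*

*Proof.* See Appendix B.3.

**Remark 2.1** (The role of conditional normality). Symmetry of $z_t$ would not suffice. Let $n=2$, with $(V_1,V_2)$ exchangeable and not tied. The law of $(\varepsilon_1+\varepsilon_2,\varepsilon_1-\varepsilon_2)/\sqrt2$ is invariant under separate sign changes, so this vector is also a product of dependent volatilities and independent signs. If it were the true shock vector, NGML would be wrong by $45^\circ$.

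### 2.3. Bootstrap inference

Let $\hat B_T^*$ be a replication from the residual-based moving block bootstrap of Appendix A.2. From now on we impose Assumptions 2.1–2.2 and the regularity conditions of Appendix A.1. Conditional laws given the data are random probability measures, and their convergence is understood in distribution.

**Proposition 2.3** (Tied shocks). *Suppose that some two shocks are tied. Under any rule for ordering and signing the columns, the conditional laws of $\hat B_T^*$ form a tight sequence. Every limit point is almost surely compactly supported and not a point mass.*

*Proof.* See Appendix B.5.

For an untied shock $i$, let $b_i=\sigma_i^\circ B_0e_i$. Let $\hat b_i$ and $\hat b_i^*$ be the signed columns of $\hat B_T$ and $\hat B_T^*$ closest to $b_i$. With probability tending to one, $\hat b_i^*$ is also the signed column closest to $\hat b_i$, so the matching is feasible.

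**Proposition 2.4** (Untied shocks). *Let shock $i$ be untied.*

*(i) $T^{1/2}(\hat b_i-b_i)\xrightarrow{d}\mathcal N(0,\Omega_i)$, with $\Omega_i$ positive definite.*

*(ii) The conditional law of $T^{1/2}(\hat b_i^*-\hat b_i)$ converges to the convolution $\mathcal N(0,\Omega_i)*\nu_i$, where $\nu_i$ is a random law with compact support.*

*(iii) If no two non-Gaussian shocks are tied, then $\nu_i=\delta_0$, and the untied columns have a joint, non-random normal bootstrap limit. Otherwise $\nu_i$ is almost surely not a point mass, and the limit in (ii) has a non-normal coordinate.*

*Proof.* See Appendix B.6.

The reason for (iii) is that the error in $\hat b_i$ involves the scores of all other shocks. The score of a Gaussian class is linear, so it is the same however the class is rotated. The score of a non-Gaussian class depends on the rotation, and each replication selects a new one.

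**Corollary 2.1.** *Whatever ties there are among the other shocks, the equal-tailed $1-\alpha$ percentile interval for any nonzero linear combination of the entries of $b_i$ has asymptotic coverage at least $1-\alpha$.*

*Proof.* See Appendix B.7.

## 3. Bootstrap diagnostic

For one element of the impact matrix, let $F_M$, $m_M$ and $s_M$ be the empirical distribution function, mean and standard deviation of $M$ replications. We use the Kolmogorov–Smirnov form of the diagnostic,
$$\mathcal T=M^{1/2}\sup_x\big|F_M(x)-\Phi\big((x-m_M)/s_M\big)\big|,$$
with $\mathcal T=M^{1/2}$ if $s_M=0$. Critical values come from the exact law of $\mathcal T$ in normal samples, and are bounded in $M$.

**Proposition 3.1.**

*(i) Suppose there are no ties, and match the columns as in Section 2.3. For fixed $M\ge3$, the conditional rejection probability of each element's level-$\alpha$ test tends to $\alpha$ in probability. The same holds if $M\to\infty$ slowly enough.*

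*(ii) If there is a tie and $M,T\to\infty$ at any relative rate, the largest of the $n^2$ statistics diverges in probability.*

*(iii) Let shock $i$ be untied. If all ties are Gaussian, the conclusion of (i) holds for $\hat b_i^*$. Otherwise the largest of the $n$ statistics for $\hat b_i^*$ diverges in probability as $M,T\to\infty$.*

*Proof.* See Appendix B.8.

**Remark 3.1** (Pre-testing). In case (i), $\mathbb P(E\cap\{\text{accept}\})-(1-\alpha)\mathbb P(E)\to0$ uniformly over events $E$ determined by the data. The absence of pre-testing bias in Cavaliere et al. (2025) therefore carries over.

**Remark 3.2** (Shape and spread). Replications of an untied column always lie within $O_p(T^{-1/2})$ of the estimate. Their spread, which Meinecke et al. (2001) use to measure reliability, remains informative when their shape is misleading.

**Remark 3.3** (Scope). The results are pointwise in the data-generating process and concern the symmetric NIG likelihood. The bootstrap results exclude GARCH feedback, although Propositions 2.1–2.2 allow it. We do not prove that $M/T\to0$ suffices in (i). Nor do we prove power for the Jarque–Bera and Doornik–Hansen versions, which see only four moments.

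## 4. An example

Let $n=3$ and let $\phi_t$ be a stationary Gaussian AR(1) process with mean zero and unit variance. Let $V_{i,t}$ be the $\Phi(\phi_t)$-quantile of the inverse Gaussian law with mean one and variance $\tau_i\in[0,\bar\tau)$. Each shock then has exactly the density $f_{\tau_i}$, a single factor drives all volatilities, and all our conditions hold. Two shocks are tied exactly when their $\tau_i$ agree. Proposition 3.1 gives the following limits.

| Parameters | Identified columns | Whole matrix | First column |
|---|---|---|---|
| $\tau_1,\tau_2,\tau_3$ distinct | all | nominal size | nominal size |
| $\tau_1>\tau_2=\tau_3=0$ | first | rejects | nominal size |
| $\tau_1\ne\tau_2=\tau_3>0$ | first | rejects | rejects |
| $\tau_1=\tau_2=\tau_3>0$ | none | rejects | not identified |

In the first row independence is false, yet NGML is consistent. In the last row every linear combination of the shocks is non-Gaussian, and the fourth-cumulant matrix has the full rank tested by Guay (2021), yet no column is identified. The bootstrap diagnostic classifies both rows correctly.

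## 5. Conclusion

For conditionally Gaussian shocks, a passed diagnostic does not rely on independence or on NIG marginals. The failure it detects is two shocks with one volatility, of which two Gaussian shocks are a special case. That case is also the only one in which the column-wise diagnostic isolates the unidentified shocks. Skewed shocks and nearly proportional volatilities remain open.

## Appendix A. Preliminaries

$\mathbb P^*$ and $\mathbb E^*$ are conditional on the data. The symbols $O_p$ and $o_p$ refer to the joint law of the data and the resampling. The positive constants $c_1,c_2$ may change between lines, $\zeta$ is an independent standard normal variable, and $He_4(x)=x^4-6x^2+3$.

### A.1. Regularity conditions

**(R1)** The process $\{V_t\}$ is independent of $\{z_t\}$, is strongly mixing at a geometric rate, and has moments of all orders.

**(R2)** Each non-Gaussian shock has a unique best fit. It satisfies $\tau_i^\circ<\bar\tau$, and the objective in (2.1) has a positive definite Hessian there.

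**(R3)** The block length satisfies $\ell\to\infty$ and $\ell^3/T\to0$.

Condition (R2) involves one marginal at a time and says nothing about identification. It holds for NIG marginals with $\tau<\bar\tau$, where the Hessian is the Fisher information; the scores are shown to be linearly independent in B.6. A Gaussian shock has the unique best fit $(1,0)$. Condition (R3) covers Junare's choice $\ell\asymp T^{1/4}$.

### A.2. Residual-based moving block bootstrap

Draw $\lceil T/\ell\rceil$ blocks of $\ell$ consecutive dates, independently and uniformly. Concatenate and truncate them to obtain dates $\pi(1),\dots,\pi(T)$. Set $u_t^*=\hat u_{\pi(t)}-\mathbb E^*\hat u_{\pi(t)}$ and generate $y_t^*=\hat\Pi Y_{t-1}^*+u_t^*$ from zero initial values. Least squares gives $\hat\Pi^*$ and residuals $\hat u_t^{**}$. These replace $\hat u_t$ in the criterion, which we then denote by $\mathcal L_T^*$.

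We use two published results whose hypotheses follow from (R1), (R3) and Assumptions 2.1–2.2.

- The bootstrap coefficients satisfy $\hat\Pi^*-\hat\Pi=O_p(T^{-1/2})$ (Brüggemann et al., 2016, Theorem 4.1).
- For a stationary, geometrically mixing vector sequence with all moments, the centered block bootstrap mean, times $T^{1/2}$, is conditionally asymptotically normal with the long-run covariance, in probability (Lahiri, 2003, Theorems 3.1–3.2).

## Appendix B. Proofs

### B.1. Proof of Lemma 2.1

Put $r=(1+\tau x^2)^{1/2}$. The integral representation of the Bessel function $K_1$ gives
$$\rho_\tau(x)=\tfrac12\log2\pi+\frac{x^2}{1+r}+\tfrac32\log r-\log m(\tau/r),$$
$$m(w)=\frac1{\Gamma(3/2)}\int_0^\infty e^{-s}s^{1/2}(1+sw/2)^{1/2}\,ds.$$
Here $m$ is smooth on $[0,\infty)$, with $m\ge m(0)=1$ and $m'(0)=3/8$. Hence $\rho$ is smooth on $[0,\bar\tau]\times\mathbb R$, and its derivatives grow polynomially in $x$, uniformly in $\tau$. Moreover,
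$$\rho_\tau(x)\ge c_1|x|-c_2,\qquad|\rho_\tau''|\le c_2,\qquad\partial_\tau\rho_\tau|_{\tau=0}=-He_4/8.\tag{B.1}$$
In particular, best fits exist. We need two more facts.

(a) For $\tau>0$, the map $v\mapsto\rho_\tau(\sqrt v)$ is strictly concave. Indeed, $f_\tau$ is a non-degenerate normal scale mixture, so $f_\tau(\sqrt v)$ is a strictly log-convex Laplace transform. For $\tau=0$ the map is affine.

(b) If $V_i$ is not constant, every best fit to $\varepsilon_i$ has $\tau>0$. The best Gaussian fit has $\sigma=1$. The formula above gives $(\rho_0-\rho_\tau)(x)/\tau\ge-3x^2/4$, so Fatou's lemma yields
$$\liminf_{\tau\downarrow0}\tau^{-1}\mathbb E(\rho_0-\rho_\tau)(\varepsilon_i)\ge\tfrac18\mathbb E\,He_4(\varepsilon_i)=\tfrac38\operatorname{Var}V_i\in(0,\infty].$$

Now write $N_i=N(\varepsilon_i)$. By homogeneity, assume that the weights $p_i=w_i^2N_i$ sum to one. Given $V$, the variable $w'\varepsilon$ is centered normal with variance $\sum_ip_iV_i/N_i$. Let $(\sigma,\tau)$ be a best fit to $w'\varepsilon$, and put $\Psi(v)=\log\sigma+\mathbb E\rho_\tau(\sqrt v\,\zeta/\sigma)$. By (a), $\Psi$ is concave. Therefore
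$$H(w'\varepsilon)=\mathbb E\Psi\Big(\sum_ip_i\frac{V_i}{N_i}\Big)\ge\sum_ip_i\,\mathbb E\Psi\Big(\frac{V_i}{N_i}\Big)\ge\sum_ip_iH\big(\varepsilon_i/\sqrt{N_i}\big)=0.$$
This is the inequality.

Suppose equality holds. If $\tau>0$, strict concavity forces the $V_i/N_i$ to coincide on the support of $w$. If $\tau=0$, every shock in the support has a Gaussian best fit, so $V_i=1$ by (b). In both cases these shocks are tied. Conversely, if $w$ is supported on the class of $i$, then $w'\varepsilon$ has the law of $|w|\varepsilon_i$. ∎

### B.2. Proof of Proposition 2.1

(i) Let $W=B^{-1}B_0$ have rows $w_j'$. By (2.1), Lemma 2.1 and Hadamard's inequality for $W\operatorname{diag}(N_i^{1/2})$,
$$\begin{aligned}-\mathcal L(B,\tau)-\log|\det B_0|&\ge\sum_jH(w_j'\varepsilon)-\log|\det W|\\&\ge\tfrac12\sum_j\log\sum_iW_{ji}^2N_i-\log|\det W|\ \ge\ \tfrac12\sum_i\log N_i.\end{aligned}$$
The second inequality is an equality exactly when each row is supported on one class. Since $N_i$ is constant on classes, the third is then an equality exactly when the rows are orthogonal. A class of size $k$ supports $k$ rows, because $W$ is nonsingular. Finally, the first is an equality exactly when $(1/|w_j|,\tau_j)$ is a best fit for the class of row $j$. This proves (i).

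(ii) The ergodic theorem gives $\hat\Pi\to\Pi$, so $T^{-1}\sum_t|\hat u_t-u_t|^2\to0$. By (B.1) and the uniform ergodic theorem, $\mathcal L_T\to\mathcal L$ uniformly on compact sets. Likewise, with probability tending to one, $T^{-1}\sum_t|w'B_0^{-1}\hat u_t|\ge c_1|w|$ for all $w$. On that event,
$$\mathcal L_T\le c_2+\log|\det W|-c_1\sum_j|w_j|.$$
The upper level sets of the right side are compact sets of nonsingular matrices. So maximizers exist and lie in a fixed compact set, and (ii) follows. ∎

### B.3. Proof of Proposition 2.2

Let $U_i=V_i/(\sigma_i^\circ)^2$ and $\Psi_i(v)=\mathbb E\rho_i(\sqrt v\,\zeta)$. Gaussian integration by parts gives $2\Psi_i'(v)=\mathbb E\rho_i''(\sqrt v\,\zeta)$, so $a_{ij}=2\mathbb E[\Psi_i'(U_i)U_j]$. The first-order condition for the scale is $2\mathbb E[\Psi_i'(U_i)U_i]=1$.

Put $\kappa=N(x_i)/N(x_j)$. Then $\mathbb E\Psi_i(\kappa U_j)\ge H(\sqrt\kappa\,x_j)=H(x_i)=\mathbb E\Psi_i(U_i)$. By concavity,
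$$0\le\mathbb E[\Psi_i(\kappa U_j)-\Psi_i(U_i)]\le\mathbb E[\Psi_i'(U_i)(\kappa U_j-U_i)]=\tfrac12(\kappa a_{ij}-1).$$
Thus $a_{ij}\ge1/\kappa$, and by symmetry $a_{ji}\ge\kappa$.

If the shocks are not tied, one of them, say $i$, is non-Gaussian. Then $\Psi_i$ is strictly concave and $\mathbb P(\kappa U_j\ne U_i)>0$, so the bound is strict. If they are tied, the first-order condition gives $a_{ij}=(\sigma_i^\circ/\sigma_j^\circ)^2$, and the product is one. ∎

### B.4. The likelihood process

Let $\bar B=B_0\operatorname{diag}(\sigma^\circ)$, so that $x_t=\bar B^{-1}u_t$. From now on, put $W=B^{-1}\bar B$ and $g(u)=-\sum_j\rho_{\tau_j}((W\bar B^{-1}u)_j)$. Define
$$G_T=T^{1/2}(\mathcal L_T-\mathcal L),\qquad G_T^*=T^{1/2}(\mathcal L_T^*-\mathcal L).$$
The determinants cancel, so both are smooth functions of $(W,\tau)$ on any compact box $\Lambda$.

**Lemma B.1.** *In $C^2(\Lambda)$, $G_T$ converges in distribution to the centered Gaussian process $Z$ with the long-run covariance of $g(u_t)$. Conditionally on the data and in probability, $G_T^*-G_T$ converges to an independent copy $Z^*$. Proposition 2.1(ii) also holds for the bootstrap estimator.*

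*Proof. Step 1: resampled sums.* Let $\xi_t$ be stationary, ergodic and integrable in a separable Banach space. Unconditionally, each resampled block has the law of $(\xi_1,\dots,\xi_\ell)$. The mean ergodic theorem therefore gives
$$T^{-1}\sum_t\xi_{\pi(t)}\to\mathbb E\xi_1\quad\text{in }L^1.\tag{B.2}$$
Next let $\xi_t$ be stationary and centered in a Hilbert space, with $\sum_h|\mathbb E\langle\xi_0,\xi_h\rangle|<\infty$. The number $n_s$ of times that date $s$ is drawn is independent of the data, and is dominated by a binomial variable with bounded mean. Hence
$$\mathbb E\Big\|\sum_t\xi_{\pi(t)}\Big\|^2\le c_1\sum_s\mathbb En_s^2\le c_2T.\tag{B.3}$$

*Step 2: removing the first stage.* Fix a small $\eta>0$. By (R1) and stability, $\max_t(|u_t|+|Y_{t-1}|+|Y_{t-1}^*|)=o_p(T^\eta)$. Both $\hat\Pi-\Pi$ and the residual mean $\bar u$ are $O_p(T^{-1/2})$. Uniformly in $t$,
$$\hat u_t^{**}-u_{\pi(t)}=-(\hat\Pi-\Pi)Y_{\pi(t)-1}-\bar u-(\hat\Pi^*-\hat\Pi)Y_{t-1}^*+O_p(\ell T^{\eta-1}).\tag{B.4}$$
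Expand $T^{-1/2}\sum_tg(\hat u_t^{**})$ around $u_{\pi(t)}$. By polynomial growth and (R3), the quadratic remainder and the last term of (B.4) contribute $o_p(1)$. It remains to show that the averages of $\nabla g(u_{\pi(t)})$ times $1$, $Y_{\pi(t)-1}$ and $Y_{t-1}^*$ are $o_p(1)$ in $C^2(\Lambda)$.

Since $\nabla g$ is odd, $\nabla g(u_t)$ has mean zero given the past. So (B.2) handles the first two averages. For the third, write $Y_{t-1}^*=\sum_{h=1}^{t-1}\hat\Theta_hu_{t-h}^*$. With probability tending to one, the $\hat\Theta_h$ obey a fixed geometric bound. By Cauchy–Schwarz it then suffices to treat each fixed $h$. We have $u_{t-h}^*=u_{\pi(t-h)}+o_p(1)$ uniformly, and $\pi(t-h)=\pi(t)-h$ except on a fraction $O(h/\ell)$ of dates. Now (B.2) applies to the centered sequence $\nabla g(u_t)\otimes u_{t-h}$.

Thus $\hat u_t^{**}$ may be replaced by $u_{\pi(t)}$ in $G_T^*$. The same expansion replaces $\hat u_t$ by $u_t$ in $G_T$.

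*Step 3: convergence.* Finite-dimensional convergence follows from the mixing central limit theorem and the second result in A.2. The bootstrap expectation of the resampled mean differs from the sample mean by only $O_p(\ell T^{\eta-1})$. For tightness, take a Sobolev Hilbert space compactly embedded in $C^2(\Lambda)$. Covariances in this space are summable by (R1), so (B.3) and its analog for the original sample apply.

Finally, (B.2) and (B.4) allow the proof of Proposition 2.1(ii) to be repeated for $\mathcal L_T^*$. ∎

Write $Z[f]$ for the Gaussian limit of $T^{-1/2}\sum_t\{f(x_t)-\mathbb Ef(x_t)\}$. Values and derivatives of $Z$ have this form. Two properties follow from (R1).

**(Z1)** $\operatorname{Var}Z[f]\ge\mathbb E\operatorname{Var}(f(x_t)\mid V_t)$, since the $x_t$ are independent given the volatility path. For continuous $f$, this is positive unless $f$ is constant.

**(Z2)** For $Q\in\mathcal O$, the processes $\{Qx_t\}$ and $\{x_t\}$ have the same law. In particular, $Z[f]$ and $Z[\tilde f]$ are uncorrelated if $f$ is even and $\tilde f$ is odd under the sign change of one class.

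*Local coordinates.* By consistency, we may reorder the columns of a maximizer so that $W$ is close to $\mathcal O$. Polar decomposition of the diagonal blocks then gives
$$W=Q'(I+A),\qquad B=\bar B(I+A)^{-1}Q,\qquad\tau=\tau^\circ+\theta.$$
Here $Q\in\mathcal O$, the diagonal blocks of $A$ are symmetric, and $\theta_j\ge0$ for Gaussian $j$. Put $\lambda=(A,\theta)$.

**Lemma B.2.** *There are uniformly positive definite matrices $J(Q)$ such that, with $h=T^{1/2}\lambda$,*
$$T\{\mathcal L_T(Q,\lambda)-\mathcal L_T(Q,0)\}=h'\nabla_\lambda G_T(Q,0)-\tfrac12h'J(Q)h+o_p(1)|h|^2,\tag{B.5}$$
*uniformly over $Q\in\mathcal O$ and $\lambda$ in any shrinking neighborhood of zero. The estimate $\hat h$ is $O_p(1)$, and lies within $o_p(1)$ of the constrained maximizer of the quadratic at $Q=\hat Q$. The same holds for $\mathcal L_T^*$ and $G_T^*$.*

*Proof.* By (Z2), $\mathcal L(Q,A,\theta)=\mathcal L(I,Q'AQ,\theta)$, so it suffices to study $Q=I$. The gradient vanishes by sign symmetry, the first-order conditions, and $\mathbb E\,He_4(\zeta)=0$. Sign symmetry also makes the negative Hessian block diagonal, with the following blocks.

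- For $i\ne j$, the pair $(A_{ij},A_{ji})$ has the block (2.2). This is positive definite if the shocks are not tied. If they are tied, then $a_{ij}=a_{ji}=1$ and $A_{ij}=A_{ji}$, so the quadratic form is $4A_{ij}^2$.
- For non-Gaussian $i$, the block of $(A_{ii},\theta_i)$ is positive definite by (R2).
- For Gaussian $i$, that block is the Fisher information of the scores $1-x^2$ and $He_4/8$, namely $\operatorname{diag}(2,3/8)$.

Taylor's theorem and Lemma B.1 give (B.5). The remaining claims follow from uniform positive definiteness. ∎

### B.5. Proof of Proposition 2.3

For a class $C$, let $q_j$, $j\in C$, be the columns of the block $Q_C$. The *frame* of $C$ is this orthonormal basis, taken up to order and signs. Frames form a compact metric space.

The joint conditional laws of $G_T^*-G_T$, the bootstrap frames and $\hat B_T^*$ are tight, because the unconditional laws are. Pass to a subsequence along which they converge jointly with $G_T$. In the limit, $\hat B_T^*$ lies in the compact set of column permutations of $\bar B\mathcal O$, and it determines the frames. It therefore suffices to show that the frame of each class with $|C|\ge2$ has, almost surely, a limiting conditional law of full support.

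*Non-Gaussian class.* By Lemma B.2, $\mathcal L_T(\hat Q,\hat\lambda)=\mathcal L_T(\hat Q,0)+O_p(T^{-1})$. As $\mathcal L(Q,0)$ is constant, $\hat Q$ maximizes $G_T(\cdot,0)$ up to $o_p(1)$. Likewise $\hat Q^*$ nearly maximizes $G_T^*(\cdot,0)$. These functions are sums over classes, and the term of $G_T$ for $C$ converges to
$$Z_C(Q)=-Z\Big[\sum_{j\in C}\rho_j(q_j'x_C)\Big].$$

Distinct frames give functions in brackets whose difference is not constant. Otherwise a vector of independent non-Gaussian variables would keep independent components under an orthogonal map that is not a signed permutation, contrary to the Darmois–Skitovich theorem. By (Z1), all increments of $Z_C$ between distinct frames have positive variance.

A continuous Gaussian process on a compact metric space with this property has almost surely a unique maximizer (Kim and Pollard, 1990, Lemma 2.6). Hence the sample and bootstrap frames converge, jointly with the processes, to
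$$Q_C^\infty=\arg\max Z_C,\qquad Q_C^*=\arg\max(Z_C+Z_C^*).\tag{B.6}$$

Fix a frame $R$ and a neighborhood of it. Put $k_R(Q)=\operatorname{Cov}(Z_C(Q),Z_C(R))$. The variance of $Z_C$ is constant by (Z2), so $k_R$ is maximized only at $R$. Every multiple of a covariance function lies in the support of the Gaussian process. Thus $\|Z_C^*-ck_R\|_\infty<1$ has positive probability for each $c$. Given $Z$, this event forces $Q_C^*$ into the neighborhood once $c$ is large. This proves full support.

*Gaussian class.* When $\theta_j=0$ for all $j\in C$, neither $\mathcal L_T^*$ nor $\mathcal L$ depends on $Q_C$. The only terms of the quadratic in (B.5) that involve $Q_C$ or these $\theta_j$ are therefore
$$\sum_{j\in C}\big\{\tfrac18h_jP_T^*(q_j)-\tfrac3{16}h_j^2\big\},\qquad h_j=T^{1/2}\theta_j\ge0,$$
where $P_T^*(q_j)=8\,\partial_{\theta_j}G_T^*(Q,0)$. Their maximum is $\frac1{48}\sum_jP_T^*(q_j)_+^2$, so the bootstrap frame maximizes this sum up to $o_p(1)$. In the limit it is a maximizer, possibly not the only one, of
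$$\sum_{j\in C}\{P(q_j)+P^*(q_j)\}_+^2,\qquad P(q)=Z[He_4(q'x_C)].\tag{B.7}$$

On the unit sphere $P$ has covariance $24(q'\tilde q)^4$. For a frame $R=(r_j)$, the support of $P^*$ thus contains all multiples of $P_R(q)=\sum_j(r_j'q)^4$. We have $\sum_jP_R(q_j)^2\le|C|$, with equality only at the frame $R$. Given $P$, and for large $c$, the event $\|P^*-cP_R\|_\infty<1$ forces *every* maximizer of (B.7) into any prescribed neighborhood of $R$. The support is again full. ∎

### B.6. Proof of Proposition 2.4

We have $\hat b_i=\bar B(I+\hat A)^{-1}e_i$, so $\hat b_i-b_i=-\bar B\hat Ae_i+O_p(T^{-1})$. Take $Q_{ii}=1$ and use the coordinates $\tilde A=Q'AQ$. For $j$ in a class $C\ne\{i\}$, the scores of $\tilde A_{ji}$ and $\tilde A_{ij}$ are $-\rho_j'(q_j'x_C)x_i$ and $-\rho_i'(x_i)q_j'x_C$. Inverting (2.2) and rotating back, the $C$-block of $-T^{1/2}Ae_i$ at the maximum of the limiting quadratic is
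$$S_C(Q)=\frac{Z\big[a_{ij}\,x_i\,\psi_Q(x_C)-\rho_i'(x_i)\,x_C\big]}{a_{ij}a_{ji}-1},\qquad\psi_Q(x_C)=\sum_{k\in C}q_k\,\rho_k'(q_k'x_C).\tag{B.8}$$
The coefficients do not depend on the choice of $j\in C$.

The $i$th coordinate is $S_i=Z[f(x_i)]$, where $f$ is a nontrivial combination of the scale and shape scores. Such a combination is not constant. If it were, it would be zero, since scores have mean zero under the fitted density. But the second and fourth moments of that density, $\sigma^2$ and $3\sigma^4(1+\tau)$, have a nonsingular Jacobian.

Stack these blocks into $S(Q)$, and define $S^*$ from $Z^*$ in the same way. The function $\psi_Q$ depends only on the frame, and does not depend on $Q$ at all if $C$ is Gaussian or a singleton. So only the frames in (B.6) matter. Lemmas B.1–B.2 give the joint limits
$$T^{1/2}(\hat b_i-b_i)\xrightarrow{d}\bar BS(Q^\infty),\qquad T^{1/2}(\hat b_i^*-b_i)\xrightarrow{d}\bar B\{S(Q^*)+S^*(Q^*)\}.\tag{B.9}$$
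These functionals of $(Z,Z^*)$ are almost surely continuous. By Lemma B.1, the conditional laws given the data therefore converge to the conditional laws given $Z$.

*Independence from the frames.* The function in (B.8) is odd in $x_i$ and in $x_C$. The functions defining $S_i$ and the $Z_C$ are even in every class. By (Z2), the processes $S_C$ are independent of each other and of $S_i$ and the $Z_C$. Also by (Z2), $\operatorname{Cov}(S_i,Z_C(Q))$ does not depend on $Q$. So the whole process $S$ is independent of the increments of the $Z_C$, and likewise for $S^*$. The frames (B.6) are functions of the increments of $Z_C$ and $Z_C^*$.

*The law of $S(Q)$.* By (Z2), $S_C(Q)$ has the law of $Q_CS_C(I)$, and the law of $S_C(I)$ is invariant under signed permutations. Its covariance is therefore a multiple of the identity that does not depend on $Q$. The multiple is positive by (Z1), because $\rho_i'$ and $\rho_j'$ are not both linear. Also $\operatorname{Var}S_i>0$ by (Z1). Hence $\bar BS(Q)\sim\mathcal N(0,\Omega_i)$ for every $Q$, with $\Omega_i$ positive definite. Independence now gives (i).

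Given $Z$, the vector $\bar BS^*(Q^*)$ is $\mathcal N(0,\Omega_i)$ and independent of $Q^*$. This gives (ii), with
$$\nu_i=\operatorname{Law}\big(\bar B\{S(Q^*)-S(Q^\infty)\}\mid Z\big).$$
The support is compact because $S$ is continuous on a compact space.

(iii) Without non-Gaussian ties, $S$ does not depend on $Q$. Then $\nu_i=\delta_0$, and the limits of all untied columns are linear in $Z^*$.

Otherwise, let $C$ be a non-Gaussian class with $|C|\ge2$. The function $\psi_Q$ is the gradient of $\sum_k\rho_k(q_k'x_C)$, so distinct frames give distinct $\psi_Q$, by B.5. By (Z1), $S_C(Q)\ne S_C(R)$ almost surely for each fixed pair of distinct frames. Let $Q^*$ and $Q^{**}$ be conditionally independent copies given $Z$. The pair is independent of $S$, so
$$\mathbb P\big(Q_C^*\ne Q_C^{**},\ S_C(Q^*)=S_C(Q^{**})\big)=0.$$
By full support, $\mathbb P(Q_C^*\ne Q_C^{**}\mid Z)>0$ almost surely. Thus some coordinate of $\nu_i$ is bounded and non-degenerate. By Cramér's theorem, a convolution is normal only if both factors are normal or degenerate. That coordinate of the limit in (ii) is therefore not normal. ∎

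### B.7. Proof of Corollary 2.1

Fix $d\ne0$ and put $X(Q)=d'\bar BS(Q)/(d'\Omega_id)^{1/2}$, which is standard normal for each $Q$. Let $\mu$ be the conditional law of $Q^*$ given $Z$. It depends only on the increments of the $Z_C$, so it is independent of $X$. By (B.9),
$$p_T:=\mathbb P^*(d'\hat b_i^*\le d'b_i)\xrightarrow{d}p_\infty:=\int\Phi(-X(Q))\,\mu(dQ).$$

Condition on $\mu$, and first replace it by a measure with finitely many atoms $Q_k$ of mass $\mu_k$. Write $X(Q_k)=v_k'\gamma$, with unit vectors $v_k$ and a standard normal vector $\gamma$. Define
$$F(\gamma)=\Phi^{-1}\Big(\sum_k\mu_kp_k\Big),\qquad p_k=\Phi(-v_k'\gamma).$$
The function $F$ is odd, so its median is zero. Since $\mathcal I=\Phi'\circ\Phi^{-1}$ is concave,
$$|\nabla F|\le\frac{\sum_k\mu_k\,\mathcal I(p_k)}{\mathcal I(\sum_k\mu_kp_k)}\le1.$$
Bounds of this kind go back to Bakry and Ledoux (1996). By the Gaussian isoperimetric inequality, a 1-Lipschitz function with median zero satisfies $\mathbb P(|F|>z)\le2\{1-\Phi(z)\}$ for all $z>0$.

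Since $X$ has continuous paths, approximating $\mu$ weakly gives the same bound for $\Phi^{-1}(p_\infty)$. The bound is continuous in $z$, so $\mathbb P(\alpha/2<p_\infty<1-\alpha/2)\ge1-\alpha$. The percentile interval covers whenever $\alpha/2<p_T<1-\alpha/2$, and the portmanteau theorem completes the proof. ∎

### B.8. Proof of Proposition 3.1

*Size.* The statistic is location and scale invariant, and is continuous at non-constant samples. In normal samples with $M\ge3$ its law has no atoms, since each standardized observation has none. Proposition 2.4 and the continuous mapping theorem give (i) and the first half of (iii) for fixed $M$. A diagonal argument extends them to $M$ growing slowly enough.

*Power.* For a law $F$ on a Euclidean space, let $\Delta(F)$ be the largest Kolmogorov distance from one of its marginals to the normal family. Weak limits of normal laws are normal or degenerate. Hence $\liminf\Delta(F_T)>0$ whenever $F_T$ converges to a law with a marginal that is neither.

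Let $F_T^*$ be the conditional law of $\hat B_T^*$ in case (ii), and of $T^{1/2}(\hat b_i^*-\hat b_i)$ in the second half of (iii). By Propositions 2.3–2.4, every subsequential limit has such a marginal almost surely. Skorokhod representation along subsequences shows that $\Delta(F_T^*)$ is bounded away from zero in probability. Finally, the Dvoretzky–Kiefer–Wolfowitz inequality, applied conditionally on the data, gives
$$\max\mathcal T\ge M^{1/2}\Delta(F_T^*)-O_p(1)\xrightarrow{p}\infty.\qquad∎$$
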